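# Regularized Modal Regression on Markov-Dependent Observations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong et al. (2022) bounded the excess risk of regularized modal regression (RMR) for observations that form a Markov chain with a spectral gap. We prove their bound from first principles. One exponential inequality, derived in a few lines from Cauchy–Schwarz, controls both the sample error and the approximation of the target. The chain need not be reversible, and the target need not lie in the hypothesis space. The same argument improves the limiting exponent of the learning rate from 1/5 to 2/5. We take the covering condition and the radius as the original proof uses them, and show by counterexamples that more liberal readings are false.

## 1 Introduction

Consider estimating $f^*$ in the model
$$Y=f^*(X)+\zeta ,$$
where the noise $\zeta$ has conditional mode zero. Modal regression maximizes a kernel estimate of the density of the residuals at zero, and so needs no moment condition on the noise. For independent data, its learning theory was developed by Feng, Fan and Suykens (2020) and Wang et al. (2017).

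Gong et al. (2022) treated Markov chains. Their main result, Theorem 1, bounds the excess risk of RMR in terms of the discounted sample size $(2\gamma_a-\gamma_a^2)m$, where $\gamma_a$ is the absolute spectral gap. Theirs is the only proof we know of. It introduces a stepping stone function, estimates two sample errors separately, and develops a ratio inequality for the second. It imports Paulin's (2015) Bernstein inequality for reversible chains, a comparison theorem of Feng et al., and a lemma on the roots of an algebraic equation. Its error decomposition also assumes that $f^*$ belongs to the sample dependent hypothesis space.

This paper dispenses with all of these. We compare the estimator with one explicit function, and we take one union bound over a net. No ratio inequality is needed, because the bound already contains the bias $\sigma^2$, and an additive deviation estimate suffices at that accuracy. The required concentration inequality is proved in full.

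The ingredients have precedents.

- Bernstein inequalities for Markov chains are known (Paulin 2015; Jiang, Sun and Fan 2018). Our proof uses the operator comparison of León and Perron (2004) and the weighted Cauchy–Schwarz step by which Kachaiev (2026) proves Hoeffding's inequality. We choose a weight that gives the variance term at once.
- The spectral approximation behind the exponent $2\beta/(2+\beta)$ follows Xiao and Zhou (2010). Replacing an integral of kernel sections by a sample average follows Shi, Feng and Zhou (2011).
- The net argument is classical (Cucker and Smale 2002), as is the use of $\cosh$ for norms (Pinelis 1994). The Taylor estimates and the variance bound of order $1/\sigma$ appear in Feng et al. and Gong et al.

Section 2 fixes the setting, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Model and Methodology

### 2.1 Model Setup

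Let $\mathcal X\subset\mathbb R^d$ be compact, let $\rho$ be the law of $(X,Y)$, and let $\pi$ be the law of $X$. We write $\rho(g)=\int g\,d\rho$, and $\|\cdot\|$ for $L_2$ norms. The density $p_x$ of $\zeta$ given $X=x$ is maximal at $0$.

Fix an even probability density $\phi$ and a bandwidth $\sigma>0$, and put $\ell_f(x,y)=\sigma^{-1}\phi((y-f(x))/\sigma)$. For observations $z_i=(x_i,y_i)$, $1\le i\le m$, the modal risk and its smoothed and empirical versions are
$$\mathcal R(f)=\int p_x\big(f(x)-f^*(x)\big)\,d\pi(x),\qquad \mathcal R^\sigma(f)=\rho(\ell_f),\qquad \mathcal R^\sigma_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\ell_f(z_i).$$
Larger values are better. We bound both excess risks together by setting
$$\mathcal E(f)=\max\{\mathcal R(f^*)-\mathcal R(f),\ \mathcal R^\sigma(f^*)-\mathcal R^\sigma(f)\}.$$

### 2.2 Markovian Process

The $z_i$ form a stationary Markov chain with invariant law $\rho$ and transition operator $P$. Let $1-\gamma_a$ be the norm of $P$ on the mean-zero functions in $L_2(\rho)$. Remark 3 treats the definition by spectral radius. Put
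$$\Gamma=2\gamma_a-\gamma_a^2=1-(1-\gamma_a)^2,\qquad n=\Gamma m .$$
If the inputs form a chain and the $y_i$ are drawn independently from $\rho(\cdot\mid x_i)$, then the pairs form a chain with the same gap. That model is therefore included.

### 2.3 Regularized Modal Regression

Let $K$ be a continuous kernel on $\mathcal X\times\mathcal X$, not necessarily symmetric, with $|K|\le\kappa$ for some $\kappa>0$. Write $K_u=K(u,\cdot)$, and let $\mathcal H_{K,\mathbf z}$ be the span of the $K_{x_i}$. For $\lambda>0$ and $q\in\{1,2\}$, the RMR estimator is $f_{\mathbf z}=\sum_i\alpha_i^{\mathbf z}K_{x_i}$, where $\alpha^{\mathbf z}$ is any maximizer of
$$\mathcal R^\sigma_{\mathbf z}\Big(\sum_{i=1}^m\alpha_iK_{x_i}\Big)-\lambda\|\alpha\|_q^q .$$
Comparison with $\alpha=0$ gives
$$\lambda\|\alpha^{\mathbf z}\|_q^q\le\phi(0)/\sigma. \tag{1}$$

Define $L_Kh=\int h(u)K_u\,d\pi(u)$, with the arguments of $K$ ordered as in the hypothesis space. Let $\psi_k$ be orthonormal eigenfunctions of $L_KL_K^\top$, with eigenvalues $\mu_k^2$ and $\mu_k\geq 0$. We say that $f^*$ lies in the range of $L_K^\beta$ if
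$$f^*=\sum_k\mu_k^\beta a_k\psi_k,\qquad G:=\Big(\sum_k a_k^2\Big)^{1/2}<\infty. \tag{2}$$

## 3 Theoretical Assessments

Fix $\nu\in\{1,q\}$ and consider the balls
$$\mathcal B_R=\Big\{\sum_{i=1}^m\alpha_iK_{u_i}:\ u_i\in\mathcal X,\ \|\alpha\|_\nu\le R\Big\}.$$
Gong et al. take $\nu=q$. We also allow $\nu=1$ when $q=2$, since the unit ball for $\nu=2$ contains $\sqrt m\,K_u$ and so grows with $m$. Let $\mathcal N(\cdot,\eta)$ denote the covering number at radius $\eta$ in the uniform norm.

**Assumption 1** (Complexity). There are $s\in(0,2)$ and $c_s>0$ with $\log\mathcal N(\mathcal B_1,\eta)\le c_s\eta^{-s}$ for all $\eta>0$.

**Assumption 2** (Spectral gap). $\gamma_a>0$.

**Assumption 3** (Density). Each $p_x$ is $C^2$, and $A:=\sup_x\|p_x''\|_\infty<\infty$.

**Assumption 4** (Calibrated kernel). The function $\phi$ is $L_\phi$-Lipschitz, $\phi\le\phi(0)$, and $\int u^2\phi(u)\,du<\infty$.

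Throughout, $C$ and the constants implied by $\lesssim$ depend only on $\phi,A,\kappa,G$ and $c_s$. We put $c=1+\phi(0)+\kappa G$. The following proposition says when an accuracy $\varepsilon$ is attained. Both upper bounds follow from it by substitution.

**Proposition 1.** *Let Assumptions 1–4 hold, and let (2) hold with $\beta\in(0,2]$. Let $0<\varepsilon\le1$, $H=\varepsilon^{1/2-1/\beta}$ and $R\ge H$. Suppose that*
$$\sigma^2\le\varepsilon,\qquad \lambda m^{1-q}H^q\le\varepsilon,\qquad H^2\le n\varepsilon,\qquad \Big(\frac R{\sigma^2\varepsilon}\Big)^s\le n\sigma\varepsilon^2. \tag{3}$$
*Then for $0<\delta<1$, with probability at least $1-\delta$, we have $\mathcal E(f_{\mathbf z})\le C\log(2/\delta)\,\varepsilon$ whenever $f_{\mathbf z}\in\mathcal B_{cR}$.*

**Theorem 1** (Gong et al. 2022). *Let Assumptions 1–4 hold, and let (2) hold with $\beta\in(0,2]$. Let $R\ge\lambda^{(\beta-2)/(\beta+2)}$ and $0<\delta<1$. With probability at least $1-\delta$,*
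$$\mathcal E(f_{\mathbf z})\le C\log\frac2\delta\,\Big((n\sigma)^{-\frac12}+n^{-\frac1{1+s}}\sigma^{-\frac{4+2s}{1+s}}R^{\frac{2+s}{1+s}}+\sigma^2+\lambda^{\frac{2\beta}{2+\beta}}\Big) \tag{4}$$
*whenever $f_{\mathbf z}\in\mathcal B_R$. For $\nu=q$ and $R=2\phi(0)/(\lambda\sigma)$, the bound holds with probability at least $1-\delta$ without further conditions.*

**Remark 1.** The printed statement needs interpretation in two places.

First, its complexity assumption is written for empirical $L_2$ covering numbers of the linear space $\mathcal H_{K,\mathbf z}$, and these are infinite unless the space is trivial. The original proof uses a non-random net of the ball in the uniform norm, as in our Assumption 1.

Second, the statement leaves $R$ undefined. The original proof takes a radius $R\geq1$ with $f_{\mathbf z}\in\mathcal B_R$, and later sets $R=2\phi(0)/(\lambda\sigma)$. Theorem 1 covers this value. If one assumes $f^*\in\mathcal H_{K,\mathbf z}$, as the original decomposition does, Remark 4 covers every $R\ge1$.

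**Theorem 2.** *Let Assumptions 1–4 hold, and let (2) hold with $\beta\in(0,2]$. Set*
$$\frac1\vartheta=\max\Big\{\frac2\beta,\ \frac52+3s+\frac s\beta\Big\},\qquad \varepsilon=n^{-\vartheta},\qquad \sigma=\sqrt\varepsilon,\qquad \lambda=m^{q-1}\varepsilon H^{-q},$$
*where $H=\varepsilon^{1/2-1/\beta}$. Then $\mathcal E(f_{\mathbf z})\le C\log(2/\delta)\,n^{-\vartheta}$ with probability at least $1-\delta$.*

**Remark 2.** The exponent announced by Gong et al. is $\theta=2\beta/(8\beta+5s\beta+2s+4)$. Since $s<2$, we always have $\vartheta>\theta$. For $\beta=2$ and $s\to0$, the exponents tend to $2/5$ and $1/5$ respectively.

The last result shows why Remark 1 and the change of tuning are needed. It plays no part in the proofs of the upper bounds.

**Theorem 3.** *Let $q=1$.*

*(a) Theorem 1 fails if Assumption 1 is imposed only on the empirical $L_2$ covering numbers of $\mathcal B_1$. It fails even for a fixed reversible chain and $R=2\phi(0)/(\lambda\sigma)$.*

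*(b) Theorem 1 fails if every $R\ge1$ is allowed, even for independent data.*

*(c) The tuning $\lambda=\sigma^2=n^{-\theta/\beta}$ printed by Gong et al. need not give the rate $m^{-\theta}$.*

## 4 Proofs

We begin with two elementary lemmas.

**Lemma 1.** *For every $f\in L_2(\pi)$,*
$$0\le\mathcal R(f),\,\mathcal R^\sigma(f)\lesssim1,\qquad \mathcal R(f^*)-\mathcal R(f)\lesssim\|f-f^*\|^2,\qquad |\mathcal R^\sigma(f)-\mathcal R(f)|\lesssim\sigma^2 .$$

*Proof.* Taylor's formula at the mode gives $0\le p_x(0)-p_x(u)\le Au^2/2$, which proves the second claim. Integrating over $|u|\le1/2$ gives $p_x\le1+A/24$. The other two claims follow from
$$\mathcal R^\sigma(f)=\iint p_x\big(f(x)-f^*(x)+\sigma u\big)\phi(u)\,du\,d\pi(x)$$
and Taylor's formula in $\sigma u$, whose linear term integrates to zero because $\phi$ is even. ∎

**Lemma 2.** *Let $\rho(g)=0$ and $|g|\le1/2$. Put $v=\rho(g^2)$ and $\bar g=\frac1m\sum_ig(z_i)$. Then*
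$$\mathbb E\cosh(n\bar g/2)\le e^{3nv/2}.$$

*Proof.* Let $F\in L_2(\rho)$. By Cauchy–Schwarz and $(1-g)^{-1}\le1+g+2g^2$,
$$\rho(F)^2\le(1+2v)\,\rho\big((1-g)F^2\big)\le\rho\big((1-g+3v)F^2\big).$$
Splitting $F$ into its mean and its mean-zero part, and then using $1+x\le e^x$, we get
$$\|PF\|^2\le(1-\Gamma)\|F\|^2+\Gamma\rho(F)^2\le\rho\big(e^{\Gamma(3v-g)}F^2\big).$$
Hence $T:F\mapsto P(wF)$ has norm at most $1$, where $w=e^{\Gamma(g-3v)/2}$. By stationarity and the Markov property,
$$\mathbb E\,e^{n(\bar g-3v)/2}=\mathbb E\prod_{i=1}^m w(z_i)=\rho(T^m1)\le1 .$$
Average this bound with the one for $-g$. ∎

### 4.1 Proof of Proposition 1

Put $t=\log(2/\delta)$. The risks are bounded, so we may assume $t\varepsilon\le1$. Since $H\ge1$, (3) then gives $t\le n$ and $n\sigma\varepsilon^2\ge1$.

**Step I: Uniform deviation.** Take a $\sigma^2\varepsilon$-net of $\mathcal B_{cR}$ of minimal size $N$. By Assumption 1 and (3), $\log(4N/\delta)\lesssim tn\sigma\varepsilon^2$. For $f$ in the net, let
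$$g=\frac{\sigma\varepsilon}{2\phi(0)}\big(\ell_f-\rho(\ell_f)\big).$$
Since $0\le\ell_f\le\phi(0)/\sigma$ and $\rho(\ell_f)\lesssim1$, we have $|g|\le1/2$ and $\rho(g^2)\lesssim\sigma\varepsilon^2$. By Lemma 2, Markov's inequality and a union bound, with probability at least $1-\delta/2$ all these $g$ satisfy
$$|\bar g|\le3\rho(g^2)+\frac2n\log\frac{4N}\delta\lesssim t\sigma\varepsilon^2 .$$
Moving $f$ by $\sigma^2\varepsilon$ in the uniform norm moves $\ell_f$ by at most $L_\phi\varepsilon$. On this event, therefore,
$$\sup_{f\in\mathcal B_{cR}}|\mathcal R^\sigma_{\mathbf z}(f)-\mathcal R^\sigma(f)|\lesssim t\varepsilon. \tag{5}$$

**Step II: A competitor.** Let $\tau=\varepsilon^{1/(2\beta)}$, so that $\tau^{\beta-2}=H$. Define
$$h=L_K^\top\sum_{\mu_k>\tau}\mu_k^{\beta-2}a_k\psi_k,\qquad f_0=\frac1m\sum_{i=1}^mh(x_i)K_{x_i}.$$
Cauchy–Schwarz gives $|h|\le\kappa GH\le cH$. Thus $f_0\in\mathcal B_{cR}$, and its penalty is at most $\lambda m^{1-q}(cH)^q\lesssim\varepsilon$. Moreover, $L_Kh$ is the part of the series (2) with $\mu_k>\tau$, so $\|L_Kh-f^*\|^2\le G^2\varepsilon$.

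Put $\Delta=f_0-L_Kh$. For fixed $x$, the value $\Delta(x)$ is the sample average of a mean-zero function bounded by $2\kappa cH$. Apply Lemma 2 to this function multiplied by $\sqrt{t/n}/(4\kappa cH)$, which is allowed because $t\le n$. This gives
$$\mathbb E\cosh(\omega\Delta(x))\le e^t,\qquad \omega=\frac{\sqrt{nt}}{8\kappa cH}.$$
The function $r\mapsto\cosh\sqrt r$ is convex on $[0,\infty)$, as its power series has nonnegative coefficients. Integrating over $x$ and using Jensen's inequality, we obtain $\mathbb E\cosh(\omega\|\Delta\|)\le e^t$. So $\omega\|\Delta\|\le3t$ except with probability at most $2e^{-2t}\le\delta/2$. In that case
$$\|f_0-f^*\|^2\lesssim tH^2/n+\varepsilon\lesssim t\varepsilon. \tag{6}$$

**Step III: Comparison.** Suppose that (5) and (6) hold and that $f_{\mathbf z}\in\mathcal B_{cR}$. By optimality, $\mathcal R^\sigma_{\mathbf z}(f_0)-\mathcal R^\sigma_{\mathbf z}(f_{\mathbf z})$ is at most the penalty of $f_0$. Hence (5) gives $\mathcal R^\sigma(f_0)-\mathcal R^\sigma(f_{\mathbf z})\lesssim t\varepsilon$. By Lemma 1 and (6),
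$$\mathcal E(f_{\mathbf z})\lesssim\sigma^2+\|f_0-f^*\|^2+t\varepsilon\lesssim t\varepsilon. \qquad ∎$$

### 4.2 Proof of Theorem 1

Let $\varepsilon$ be the sum in parentheses in (4). By Lemma 1 we may assume $\varepsilon\le1$, and then $\lambda,\sigma\le1$. We check the conditions of Proposition 1.

The third term of the sum gives $\sigma^2\le\varepsilon$. The fourth gives $\lambda H\le\varepsilon$ and $1\le H\le\lambda^{(\beta-2)/(\beta+2)}\le R$. The second gives
$$\Big(\frac R{\sigma^2}\Big)^2\Big(\frac R{\sigma^2\varepsilon}\Big)^s\le n\varepsilon .$$
Both factors are at least $1$. Hence $H^2\le n\varepsilon$ and $(R/(\sigma^2\varepsilon))^s\le n\varepsilon\sigma^4\le n\sigma\varepsilon^2$. Finally $H\le n\le m$, so $\lambda m^{1-q}H^q\le\lambda H\le\varepsilon$. Proposition 1 now yields (4).

For the last assertion, we may again assume $\lambda,\sigma\le1$. By (1), $f_{\mathbf z}$ always lies in the ball of radius $(1+\phi(0))/(\lambda\sigma)$. This radius is admissible, and it is a constant multiple of $2\phi(0)/(\lambda\sigma)$. ∎

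**Remark 3.** One may instead define $1-\gamma_a$ as the spectral radius of $P$ on mean-zero functions. This changes nothing for reversible chains. In general, choose $k$ such that $P^k$ has norm at most $1/2$ on those functions. Each nonempty residue class of indices modulo $k$ gives a chain of discounted size at least $3m/(8k)\geq n/(3k)$. The proof of Lemma 2 allows $\Gamma$ to be decreased, so the lemma holds for each class with $n/(3k)$ in place of $n$. By convexity of $\cosh$, the same is true of the whole sample. Theorems 1 and 2 follow with this replacement.

**Remark 4.** If $f^*\in\mathcal H_{K,\mathbf z}$, add $f^*$ to the net and take $f_0=f^*$. Step II disappears, and (4) holds for every $R\ge1$ with last term $\lambda\|\alpha^*\|_q^q$, where $\alpha^*$ is any coefficient vector of $f^*$. This is the term that appears in the original decomposition.

### 4.3 Proof of Theorem 2

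We may assume $n\ge1$. Take $R=H/(\sigma\varepsilon)=\varepsilon^{-1-1/\beta}$. By (1),
$$\|\alpha^{\mathbf z}\|_1^q\le m^{q-1}\|\alpha^{\mathbf z}\|_q^q\le\frac{\phi(0)H^q}{\sigma\varepsilon}\le(cR)^q ,$$
so $f_{\mathbf z}\in\mathcal B_{cR}$. The first two conditions in (3) are equalities. The other two read $\varepsilon^{-2/\beta}\le n$ and $\varepsilon^{-(5/2+3s+s/\beta)}\le n$, and they hold by the choice of $\vartheta$. ∎

### 4.4 Proof of Theorem 3

Put $r_k=2^{k^2}$ for $k\ge1$. In each example the noise is i.i.d. and independent of the inputs.

**(a)** We use two published facts.

- There are finite 6-regular graphs of arbitrarily large girth whose simple random walk has norm at most $2\sqrt5/6<3/4$ on mean-zero functions (Lubotzky, Phillips and Sarnak 1988).
- For a class of sets of VC dimension at most $2$, the absolutely convex hull of the indicators has $L_2(Q)$ covering numbers $\exp(O(\eta^{-4/3}))$, uniformly over probability measures $Q$ (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.6.9).

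Choose such graphs $V_k$ with girth greater than $10r_k$. Let $\mathcal X=\{1,2,\dots,\infty\}\times\prod_kV_k$. This is a Cantor space, so it embeds in $\mathbb R$. From the state $(j,v)$, the chain redraws the label $j$ with probabilities $2^{-j}$ and moves every $v_k$ independently to a random neighbour. This product chain is reversible, has a unique invariant law, and has $\gamma_a\ge1/4$. Take the continuous symmetric kernel
$$K\big((j,v),(j',v')\big)=4^{-j}\,\mathbf 1\{j=j'<\infty,\ \operatorname{dist}(v_j,v'_j)>r_j\}.$$

The supports of the $K_u$ have VC dimension at most $2$. Indeed, three shattered points would share a label $k$. Each pair of their $k$-th coordinates would then lie in a ball of radius $r_k$ that omits the third. These three balls lie within distance $4r_k$ of one vertex, where the graph is a tree. But among three vertices of a tree, one nearest to their median lies in every ball containing the other two. So the empirical covering condition holds with $s=4/3$.

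Balls of radius $r_k$ in $V_k$ have equal size, at most $|V_k|/2$. Thus $\mathbf 1\{j=k\}$ is an eigenfunction of $L_K$ with eigenvalue $b_k\in[8^{-k}/2,\,8^{-k}]$. Take standard Gaussian noise and $f^*=L_K^21$, which equals $b_k^2$ on $\{j=k\}$.

Let $m=r_k$. The sampled coordinates in $V_k$ are all within distance $r_k$ of one another. So if $x_i$ has label $k$, then $K_{x_i}$ vanishes on the whole sample, and the penalty forces $\alpha_i^{\mathbf z}=0$. Therefore $f_{\mathbf z}=0$ on $\{j=k\}$, and for all $\lambda,\sigma$,
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\gtrsim2^{-k}b_k^4\gtrsim m^{-13/k}.$$
For $\lambda=\sigma=m^{-1/20}$, Lemma 1 transfers this lower bound to $\mathcal R^\sigma$ when $k$ is large. The right side of (4), however, decays like a fixed power of $m$.

**(b)** Draw independent inputs from $\mathcal X=\{0\}\cup\{\pm2^{-k}:k\ge1\}$, with $\pi(2^{-k})=2^{-k-1}$, $\pi(-2^{-k})=1/(4r_k)$, and the remaining mass at $0$. Let $K(u,x)=|x|\,\mathbf 1\{u=-x\}$. Every $f\in\mathcal B_1$ satisfies $|f(x)|\le|x|$, so Assumption 1 holds for all $s>0$.

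The operator $L_K^2$ multiplies by $x^2\pi(x)\pi(-x)$, which is $r_k^{-1-o(1)}$ at $x=2^{-k}$. Put $f^*(2^{-k})=r_k^{-1/20}$, and $f^*=0$ elsewhere. Then (2) holds with $\beta=1/20$. Let $\phi$ and the noise density both be proportional to $(1-u^2)_+^3$.

Take $m=r_k$, $\sigma=m^{-1/10}$, $\lambda=m^{-10}$ and $s=1/10$. The coefficients centred at $-x$ affect only the value at $x$. Comparing with zero coefficients shows that $|f_{\mathbf z}|\le3$, and that $f_{\mathbf z}(x)=0$ unless both $x$ and $-x$ were sampled.

With probability at least $1/2$, no point $-2^{-j}$ with $j\ge k$ is sampled. Then $f_{\mathbf z}\in\mathcal B_R$ for $R=6\cdot2^k=m^{o(1)}$, and $f_{\mathbf z}(2^{-k})=0$. Both excess risks are then at least $m^{-1/10-o(1)}$, whereas (4) with $\delta=1/4$ would give $O(m^{-1/5})$.

**(c)** Take independent data, $K=1$, $f^*=1$, $\beta=2$, Gaussian $\phi$, and noise density $p(u)\propto e^{-u^4}$. The hypotheses are constants $a$, and
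$$p(0)-C\big((a-1)^4+\sigma^4\big)\le\mathcal R^\sigma(a)\le p(0).$$
The empirical distribution function of the responses has uniform error $O_P(m^{-1/2})$. Integration by parts and $\theta<1/5$ give
$$\sup_a|\mathcal R_{\mathbf z}^\sigma(a)-\mathcal R^\sigma(a)|=O_P(m^{-1/2}\sigma^{-1})=o_P(\lambda^{4/3}).$$
Compare $f_{\mathbf z}$ with $a=1-\eta\lambda^{1/3}$ for a small fixed $\eta>0$. Since $\sigma^4=\lambda^2$, optimality yields
$$\lambda(1-|f_{\mathbf z}|)\ge\big(\eta-C\eta^4-o_P(1)\big)\lambda^{4/3}.$$
With probability tending to one, the excess risk is thus $\gtrsim\lambda^{4/3}=m^{-2\theta/3}$, which is not $O(m^{-\theta})$. ∎

## 5 Conclusions

The generalization bound for RMR under Markov sampling follows from Taylor's formula and two applications of one elementary exponential inequality. The dependence enters only in Lemma 2, where $2\gamma_a-\gamma_a^2$ is the guaranteed fraction of variance removed by one transition. Theorem 3(a) shows that a bound in terms of empirical covering numbers would need an assumption on the chain beyond its spectral gap.
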